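\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\allowdisplaybreaks[1]

\begin{document}

\title{Loss Fluctuations and Temporal Clustering in Queueing Networks with Long-Latency Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study packet losses in a network of first-in first-out queues with buffers of size $L$, exponential service and Poisson traffic on fixed routes. The size and topology are arbitrary, provided that the latency per hop around every cycle is long enough: $L^2$ service times suffice at the critical load, and order $L$ at a fixed subcritical load. We bound an exponential moment of the total loss with constants independent of the network. Suppose also that the nodes have equal, near-critical loads, and that no route exceeds a fixed multiple of the mean route length $h<e^L-1$. We then find, up to constant factors, the exponential rate of large upward fluctuations of the loss. At the critical point the lost fraction is of order $\ln(1+h)/L$, and on intermediate time scales $t$ almost all losses occur in bursts of size $t^{1/2}$, up to logarithmic factors.
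\end{abstract}

\section{Introduction}

Communication networks, power grids and road systems are built from elements of limited capacity, each of which passes its output to others. The behavior of one element is often well understood. It is much harder to decide whether a large assembly inherits this behavior or develops collective failures, such as cascades of overloads \cite{Moreno}.

For networks of queues this is a real concern. A first-in first-out (FIFO) network with cycles can be unstable although every node is underloaded, if service rates depend on the type of packet \cite{Bramson94} or if the traffic is timed adversarially \cite{Andrews}. Such effects are absent for Poisson sources, type-independent exponential service and \emph{infinite} buffers, since the stationary distribution then factorizes over the nodes \cite{Kelly}. Discarding packets at full buffers destroys the factorization. Nor is the lossy network dominated by the lossless one. A discarded packet lets others leave earlier, and these may overflow a different buffer or return to the same one.

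For one finite buffer, Lerner, Yurkevich, Stepanenko and Constantinou \cite{Lerner,Yur06} described the loss statistics in detail. The lost fraction is exponentially small in the buffer size $L$ below the critical load, and of order $1/L$ at it. At the critical load losses remain correlated for about $L^2$ service times, and on a shorter interval $t$ the ratio of their variance to their mean grows as $t^{1/2}$. Ref.~\cite{Lerner} observes that this correlation time may well be shorter than a round-trip time. It also points out that a network theory needs control of the correlations between the traffic in different buffers.

In this paper we show that the first observation supplies enough of this control. We consider Poisson sources and exponential servers, in any topology whose cycles have sufficiently long latency. We bound an exponential moment of the total loss by a sum of single-source and single-node terms, with no assumption of independence between nodes. For equally loaded nodes near the critical point and routes of comparable length, we obtain two-sided estimates of the average loss and of its large fluctuations. At the critical point we also recover the $t^{1/2}$ clustering, up to logarithms.

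Earlier rigorous work on networks that drop packets includes lines \cite{MS} and butterflies \cite{DS}. The small-buffer analysis of a single router \cite{Enachescu} was extended to trees in \cite{Beheshti}, where general topologies are handled by reshaping the traffic inside the routers. Our method is closest to the idea that a lossless queue brings traffic nearer to equilibrium. This was expressed through entropy for a single queue in \cite{PG}, and for FIFO fluid networks in \cite{Bramson96}. What is different here is that the queue discards packets. We construct a weighted $L^2$ norm which such a queue almost contracts, even when every loss is given an extra weight. The weight in the norm depends on the node's recent departures, and this is where latency is needed.

\section{The Network Model}

There are finitely many nodes $j$ and routes $r$. A route is a sequence of $h_r$ nodes, repetitions being allowed. Packets enter route $r$ as a Poisson stream of rate $\lambda_r>0$. Node $j$ holds at most $L$ packets, including the one in service, and a packet that finds it full is discarded. The node has a Poisson clock of rate $\mu_j$, and at each ring the packet at the head of the queue, if any, departs. All sources and clocks are independent.

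Draw an edge $i\to j$ if $j$ follows $i$ on some route. Crossing it takes a fixed time $d_{ij}\ge0$. Let $\Delta$ be the smallest mean latency per edge of a directed cycle, with $\Delta=\infty$ if there are no cycles. We put
\[
 \lambda=\sum_r\lambda_r,\quad h=\frac1\lambda\sum_r\lambda_rh_r,\quad
 \rho_j=\frac1{\mu_j}\sum_{r\ni j}\lambda_r ,
\]
where a route is counted once for each visit to $j$. Thus $h$ is the mean route length and $\rho_j$ is the nominal load.

The quantity of interest is the number $\LL_T$ of packets discarded anywhere up to time $T$, starting from an empty network. The lost fraction is
\[
 P=\lim_{T\to\infty}\av{\LL_T}/(\lambda T).
\]
This limit and a stationary regime exist by regeneration: from any state, the network empties within a fixed time with probability bounded below. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. A subscript $K$ indicates dependence on $K$ only.

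Our basic result holds for arbitrary loads.

\begin{theorem}\label{th:main}
Let $0<\delta\le1/4$. Let $\nu_r>0$ be any rates with $\sum_{r\ni j}\nu_r\le(1-2\delta)\mu_j$ for all $j$. If
\[
 \kappa\equiv\min\{\delta L,\ \delta^2\Delta\min_j\mu_j\}\ge C,
\]
then
\begin{multline}\label{main}
 \limsup_{T\to\infty}\frac1T\ln\av{e^{\delta\LL_T/2}}\\
 \le\sum_r\frac{(\lambda_r-\nu_r)^2}{2\nu_r}+C\delta^2e^{-c\kappa}\sum_j\mu_j .
\end{multline}
\end{theorem}

Two-sided results follow when capacities are proportional to the offered traffic, which for homogeneous traffic means proportional to betweenness. In the next three theorems we assume that $\rho_j=\rho$ for all $j$, write $\epsilon=(1-\rho)_+$, and require
\begin{equation}\label{ass}
\begin{gathered}
 |\rho-1|\le\tfrac15,\qquad L\ge\max\{20,\ln(1+h)\},\\
 \max_rh_r\le Kh,\qquad \Delta\min_j\mu_j\ge\frac{L}{\epsilon+1/L}.
\end{gathered}
\end{equation}
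The average loss is described by
\[
 \Phi(a)=(\rho-1)_++\frac1L\ln\bigl(1+he^{-a\epsilon L}\bigr).
\]

\begin{theorem}\label{th:mean}
Under (\ref{ass}), $\;c_K\Phi(C)\le P\le C\Phi(c)$.
\end{theorem}

The three regimes of a single buffer therefore survive in the network. At $\rho=1$ the topology enters, up to constants, only through the factor $\ln(1+h)$.

\begin{theorem}\label{th:ld}
Under (\ref{ass}), let $C\Phi(c)\le p\le1$. Then every limit point, as $T\to\infty$, of
\[
 -\frac{\ln\Pr(\LL_T\ge p\lambda T)}{\lambda T\,p\,(p+\epsilon)}
\]
lies between $c$ and $8K^2$.
\end{theorem}

The value $8K^2$ comes from a chance overload of the sources. Thus no internal mechanism sustains congestion at an exponential cost of smaller order.

To describe the losses in time, divide the time axis of node $j$ into \emph{slots} of length $t/\mu_j$. The packets discarded by one node in one slot form a \emph{burst}.

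\begin{theorem}\label{th:burst}
Under (\ref{ass}) with $\rho=1$, put $\Lambda=\ln(hL)$, and let $t\ge\Lambda$ and $0<\eta\le1$. In the long run, all discarded packets except for a fraction at most $C_K(\eta+\Lambda^{5/2}\sqrt t/L)$ belong to bursts of size between
\[
 \eta\sqrt{t/\Lambda}\quad\text{and}\quad C\sqrt{t\Lambda}\,.
\]
\end{theorem}

Here the fraction is the upper limit, as $T\to\infty$, of the ratio of the expected numbers of packets.

The proofs use the following standard facts about a unit-rate Poisson process $R$, regarded as a random set with $R(I)$ points in $I$. The Mecke formula \cite{LP} states that for $f\ge0$
\begin{equation}\label{mecke}
 \Bigl\langle\sum_{y\in R}f(y,R\setminus\{y\})\Bigr\rangle=\int\av{f(y,R)}\,dy .
\end{equation}
The Harris inequality \cite{LP} states that a bounded increasing function and a bounded decreasing function of $R$ have non-positive covariance. Finally, with $N_t=R(0,t]$,
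\begin{gather}
 ce^{-Cx^2/t}\le\Pr(N_t\le t-x)\le e^{-x^2/(2t)},\quad 0\le x\le t,\label{tail}\\
 \Pr\Bigl(\sup_{u\le t}|N_u-u|\ge x\Bigr)\le2e^{-x^2/(2t+x)}.\label{maxtail}
\end{gather}

\section{The Single Node}

In this section the service rate is $1$ and $\beta=1-\delta$. We fix $\kappa$ with $C\le\kappa\le\delta L$, and follow one node during a \emph{window} of length $\tau$, where
\begin{equation}\label{tau}
 \kappa/6\le\delta^2\tau\le\kappa/3 .
\end{equation}
Times in a window are measured \emph{backwards} from its end. The letters $R,S,S'$ denote independent unit-rate Poisson processes.

Given a queue length $n\in\{0,\dots,L\}$ and a finite set $D\subset(0,\tau)$ of departure times, consider the walk
\[
 X(u)=n+D(0,u]-R(0,u].
\]
Let $M_u$ be its maximum up to time $u$ or its first visit to zero, whichever comes first. We define
\begin{equation}\label{phi}
 \varphi(n,D)=\av{\psi(M_\tau)}_R,\quad
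 \psi(x)=\begin{cases}1,&x<L,\\ 1/\delta,&x=L,\\ 0,&x>L.\end{cases}
\end{equation}
Then $0<\varphi\le1/\delta$, $\varphi(0,D)=1$ and $\varphi(n,\emptyset)\ge1$.

Now fix the departures $D$ and the length $n'$ at the end of the window. A \emph{history} is a pair $(n,A)$ compatible with these data, where $n$ is the length at the start of the window and $A$ is the set of all arrival times, including those of discarded packets. Let $\ell$ be its number of losses and $b$ its total busy time. We write $\int_{\rm hist}$ for the sum over $n$ and $|A|$ and the Lebesgue integral over the ordered arrival times. The set $E$ below stands for the departures in the preceding window.

\begin{lemma}\label{lem:hist}
There is a function $W(E,D)\ge1$, non-decreasing under inclusion in both arguments, such that
\begin{gather}
 \int_{\rm hist}\beta^\ell e^{-b}\varphi(n,E)\le W(E,D)\,\varphi(n',D),\label{hist}\\
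 \av{W(S',S)^2}\le1+Ce^{-c\kappa}.\label{Wmom}
\end{gather}
\end{lemma}

\begin{proof}
Put $H=D\cup(\tau+E)\subset(0,2\tau)$. Call an interval $I=(u,u']$ an \emph{ascent} if $H(I)-R(I)\ge L-1$, and let
\[
 \xi(I)=\bigl(1-R(I)/|I|\bigr)_+ .
\]
Let $F(s)$ be the supremum of $\prod_I\xi(I)/\delta$, with one factor $\xi(I)/\delta$ for each $I$, over families of disjoint ascents in $(s,2\tau]$. The empty family gives $1$. The function $U(s)=\av{F(s)}_R$ is non-increasing, and equals $1$ for $s\ge2\tau$.

Let $G(s,x)$ be the integral in (\ref{hist}) over histories of the part $[s,\tau]$ of the window, given the length $x$ at $s$. Put $V(s)=G(s,0)$, and $V(s)=1$ for $s>\tau$.

\emph{(i) One busy stretch.} Let $x\ge1$. Start $X$ from $x$ at time $s$, with up-steps $H$ and down-steps $R$, and run it until $2\tau$. Let $\sigma_k$ and $\theta$ be its first visits to $-k$ and to $L$, infinite if there is none. Write $M=M_{2\tau}$. We claim that if $V\le U$ on $(s,\infty)$, then
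\begin{equation}\label{stretch}
 G(s,x)\le\av{U(\sigma_0);M<L}+\tfrac1\delta\av{U(\theta);M=L}.
\end{equation}

Follow a history from $s$ until the queue is empty or $\tau$ is reached, and take its arrivals as the points of $R$. Then $X$ equals the queue length minus the number of losses met so far. A stretch with $k$ losses therefore ends at the stopping time $\sigma_k\wedge\tau$. Its weight $e^{-b}dA$ is the law of $R$ stopped at that time. The stretch is determined by $k$ and the stopped $R$, since these give the queue length at its far end and all arrivals.

Two conditions are necessary. First, $X\le L$ on the stretch. Second, if $k\ge1$ then $\theta\le\sigma_0\wedge\tau$. The rest of the history contributes $V(\sigma_k)$ if $\sigma_k\le\tau$. Otherwise it contributes $\varphi(X(\tau)+k,E)$, which is the conditional average of
\begin{equation}\label{rest}
 \psi\Bigl(k+\max_{[\tau,\,\sigma_k\wedge2\tau]}X\Bigr).
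\end{equation}
Hence $G(s,x)\le\av{\sum_k\beta^kg_k}$, where $g_k$ is $V(\sigma_k)$ or (\ref{rest}) when the two conditions hold, and is zero otherwise.

If $M<L$, only $g_0\le U(\sigma_0)$ survives. If $M>L$, all $g_k$ vanish: exceeding $L$ before $\tau$ violates the first condition, and exceeding it later makes (\ref{rest}) zero. Let $M=L$. Then $g_k\le U(\theta)$ unless (\ref{rest}) equals $1/\delta$, and in that case $g_i=0$ for all $i>k$. Since
\[
 \sum_{i\ge0}\beta^i=\sum_{i<k}\beta^i+\frac{\beta^k}\delta=\frac1\delta ,
\]
we obtain (\ref{stretch}).

\emph{(ii) The bound $V\le U$.} We use induction on the number of points of $D$ in $(s,\tau]$. If there are none, the queue stays empty and $V(s)=1$. Otherwise it stays empty until the first such point $d$, so that $V(s)=G(d,1)$, and (\ref{stretch}) applies.

Suppose that $M\ge L$, and delete a point of $R$ from $(d,\theta)$. The new walk first reaches $L+1$ at the old time $\theta$, before visiting zero. With $\theta^+$ denoting the first visit to $L+1$, (\ref{mecke}) gives
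\[
 \Bigl\langle U(\theta)\frac{R(d,\theta]}{\theta-d};M\ge L\Bigr\rangle
 \le\av{U(\theta^+);M>L}.
\]
As $U(\theta^+)\le U(\theta)$, subtracting this from $\av{U(\theta);M\ge L}$ yields
\[
 \av{U(\theta);M=L}\le\av{\xi((d,\theta])\,U(\theta);M\ge L}.
\]
We insert this into (\ref{stretch}) and use the strong Markov property of $R$:
\[
 V(s)\le\av{F(\sigma_0);M<L}+\Bigl\langle\frac{\xi((d,\theta])}\delta F(\theta);M\ge L\Bigr\rangle .
\]
Both integrands are at most $F(s)$, because $(d,\theta]$ is an ascent. Thus $V(s)\le U(s)$. It follows that for every $n'$
\begin{equation}\label{two}
 G(0,n')\le U(0)\av{\psi(M_{2\tau})},
\end{equation}
where the walk now starts from $n'$ at time $0$.

\emph{(iii) Forgetting the older window.} Define the events
\[
 B_1=\{M_\tau<L\le M_{2\tau}\},\quad B_2=\{M_\tau\le L<M_{2\tau}\}.
\]
Inspection of (\ref{phi}) shows that
\[
 \psi(M_{2\tau})-\psi(M_\tau)=(\beta1_{B_1}-1_{B_2})/\delta .
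\]
Deleting a point of $R$ in $(0,\tau]$ maps $B_1$ into $B_2$. By (\ref{mecke}), $\av{N_\tau;B_1}\le\tau\Pr(B_2)$. Therefore
\[
 \av{\psi(M_{2\tau})-\psi(M_\tau)}\le\tfrac1\delta\av{(\beta-N_\tau/\tau)_+;M_\tau<L}.
\]
The event $\{M_\tau<L\}$ is increasing in $R$, and its probability is at most $\varphi(n',D)$. By the Harris inequality, the right side is at most $\epsilon_0\varphi(n',D)$, where by (\ref{tail}) and (\ref{tau})
\[
 \epsilon_0\equiv\frac{\av{(\beta-N_\tau/\tau)_+}}\delta
 \le\frac1\delta\int_\delta^\infty e^{-y^2\tau/2}dy\le Ce^{-c\kappa}.
\]
Together with (\ref{two}), this proves (\ref{hist}) for $W=(1+\epsilon_0)U(0)$. Enlarging $H$ can only add ascents, so $W$ is monotone.

\emph{(iv) The moment of $W$.} By Jensen's inequality it suffices to bound $\av{F(0)^2}$ when $H$ is a Poisson process $S$. Put
\[
 Y(u)=\bigl(S(0,u]-u,\ R(0,u]-u\bigr).
\]
For $w\ge1$, cut the time axis into successive \emph{$w$-steps}, each ending when $Y$ has moved by at least $w$ in the maximum norm. Their durations $u_1,u_2,\dots$ are independent and identically distributed, and (\ref{maxtail}) gives
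\begin{equation}\label{step}
 \Pr(u_1\le t)\le4e^{-w^2/(2t+w)} .
\end{equation}
During a step, $Y$ stays within $2w$ of its starting value. Hence, over an interval containing exactly $m$ complete steps,
\begin{equation}\label{incr}
 Y\text{ changes by at most }2(m+3)w .
\end{equation}

Take $w=L/20$. Over an ascent $I$, $Y$ changes by at least $(L-1)/2$. So $I$ contains $m\ge1$ steps, and $|I|-R(I)\le mL$. If $u_k$ is the shortest of these steps, then $|I|\ge mu_k$ and
\[
 \xi(I)/\delta\le\gamma_k\equiv\delta^{-1}\min\{1,L/u_k\}.
\]
Since $2\tau\le L/\delta$, every step completed by time $2\tau$ has $\gamma_k\ge1$. Thus $F(0)$ is at most the product of $\gamma_k$ over these steps, and
\[
 \av{F(0)^2}\le\sum_{m\ge0}\av{\gamma_1^2;\gamma_1\ge1}^m .
\]
By (\ref{step}), $\Pr(\gamma_1\ge y)\le4e^{-c\delta Ly}$ for $1\le y\le1/\delta$, and $\gamma_1\le1/\delta$ always. So $\av{\gamma_1^2;\gamma_1\ge1}\le Ce^{-c\kappa}$, which proves (\ref{Wmom}).
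\end{proof}

We now restore the identities of the packets. A \emph{class} is a route $r$ together with a position on it, and we give it the reference rate $\nu_r$. Let $\varrho\le1-2\delta$ be the total reference rate at the node. Let $\Pi$ be the law of the Poisson process on a window, marked by classes with these rates. The content of the queue is a word $q$ of at most $L$ classes, and $m(q)$ denotes the product of the rates of its letters.

The state of the node is the pair $(q,E)$, where $E$ holds the marked departures of the last completed window. We give it the finite measure
\[
 \omega=\frac{\varphi(|q|,E)}{g(E)}\,m(q)\,\Pi(dE),\quad g(E)=\av{W(E,S)^2}_S^{1/2},
\]
where $\varphi$, $W$ and $g$ ignore the marks. In the next window the node absorbs the marked arrivals $A$, passes to the state $(q',D)$ and releases $E$. This defines the transfer operator
\[
 (\TT f)(q,E;A)=\av{e^{\delta\ell/2}f(q',D;E)}_S ,
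\]
where $S$ is the service clock.

\begin{lemma}\label{lem:norm}
The norm of $\TT$ on $L^2(\omega\otimes\Pi)$ is at most $1+Ce^{-c\kappa}$.
\end{lemma}

\begin{proof}
We use a weighted Cauchy--Schwarz inequality, as in the Schur test. Since $D\subset S$, monotonicity gives
\[
 \av{W(E,D)g(D)}_S\le w_0\,g(E),\quad w_0=\av{W(S',S)^2}^{1/2}.
\]
Consequently
\[
 \frac{|\TT f|^2}{g(E)}\le w_0\Bigl\langle\frac{e^{\delta\ell}f(q',D;E)^2}{W(E,D)\,g(D)}\Bigr\rangle_S .
\]
Integrate this against $\varphi(|q|,E)\,m(q)\Pi(dE)\Pi(dA)$. Given all the times and $n=|q|$, the marks in $(q,A)$ are independent and identically distributed. The marks in $(q',D)$ form a subfamily selected by the times alone, so they have their reference law.

It remains to consider the times. Given $(n,A)$, the departures have density $e^{-b}$. The balance $n+|A|=n'+|D|+\ell$ gives
\[
 \varrho^{n}\cdot\varrho^{|A|}e^{-\varrho\tau}\cdot e^{-b}
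 =\varrho^{n'}\cdot\varrho^{|D|}e^{-\varrho\tau}\cdot\varrho^\ell e^{-b}.
\]
The first two factors on the right are the reference weight of $(n',D)$. Since $\varrho e^\delta\le\beta$, the integral over histories is bounded by (\ref{hist}). The factor $W$ cancels, leaving $\|\TT f\|^2\le w_0\|f\|^2$.
\end{proof}

\section{Statistics of losses}

Time now runs forwards again. The point of Lemma~\ref{lem:norm} is that an operator keeps its norm when it acts on one factor of a product space. The bound therefore holds whatever the correlations between the node and the rest of the network.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose $\tau$ as in (\ref{tau}), and give node $j$ windows of length $\tau_j=\tau/\mu_j$. Then $\Delta'\equiv3\max_j\tau_j\le\Delta$.

Let $a_j\ge0$ be the maximum of $\sum(\Delta'-d)$ along directed walks ending at $j$, the empty walk included. It is finite because no cycle has a positive sum. Add $a_j$ to all times at node $j$. The latencies become $d_{ij}+a_j-a_i\ge\Delta'$, and the observation period changes by a bounded amount.

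Process all windows ending by $T'=T+\max_ja_j+\Delta'$, in the order of their end points. A departure from $i$ at time $s$ is released in a window ending by $s+2\tau_i$. It is needed only in a window ending after $s+\Delta'$. So the arrivals of each window are available when it is processed.

At every stage the configuration consists of the node states and, for each class, the arrivals already determined but not yet processed. These arrivals lie in a deterministic interval. For the first class of a route, it is the unprocessed part of $[0,T']$. We give the configuration the product of the measures $\omega$ and of the Poisson laws of rates $\nu_r$ on these intervals.

Sorting a Poisson process by class, translating it, and joining or cutting intervals all preserve this product structure. Packets that finish their routes are integrated out against a probability measure. Hence stage $k$ is an operator $\TT_k$ whose norm obeys Lemma~\ref{lem:norm}.

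Apart from the sources, the initial configuration is empty. It is an atom of mass $m_0>0$, independent of $T$. Let $Z$ be the density of the true source processes with respect to the reference ones. The Cauchy--Schwarz inequality gives
\[
 \av{e^{\delta\LL_T/2}}\le m_0^{-1/2}\,\|Z\|\,\|1\|\prod_k\|\TT_k\| .
\]
The norm of the constant $1$ on the final space is bounded in $T$. The Poisson likelihood ratio satisfies
\[
 \ln\|Z\|=T\sum_r\frac{(\lambda_r-\nu_r)^2}{2\nu_r}+O(1).
\]
Node $j$ has at most $6\delta^2\mu_jT/\kappa+O(1)$ windows, and (\ref{main}) follows.
\end{proof}

Next we assume (\ref{ass}), so that $\rho\sum_j\mu_j=h\lambda$.

\begin{proof}[Upper bounds on $P$ and on the probability in Theorem~\ref{th:ld}]
For $(\rho-1)_+\le y\le1/4$ take
\[
 \delta=(\epsilon+y)/2,\qquad \nu_r=(1-2\delta)\lambda_r/\rho .
\]
Then $0\le\lambda_r-\nu_r\le2y\lambda_r/\rho$, so the first term of (\ref{main}) is at most $C\lambda\delta y$.

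If $\delta L\ge1$, then $\epsilon+1/L\le3\delta$, and (\ref{ass}) gives $\kappa\ge\delta L/3$. For a small absolute constant $a>0$, the second term is then at most
\[
 \frac{C\lambda\delta}{L}\,z\,e^{-ayL},\qquad z=he^{-a\epsilon L}.
\]
Let $y\ge C_1\Phi(a)$, with $C_1\ge\max\{1,1/a\}$ a large absolute constant. Then $ze^{-ayL}\le z/(1+z)\le\ln(1+z)\le yL$. Also
\[
 2\delta L\ge\epsilon L+C_1\ln(1+e^{-a\epsilon L}),
\]
which is as large as Theorem~\ref{th:main} requires. So there is an absolute $C_2\ge1$ such that
\begin{equation}\label{cgf}
 \limsup_{T\to\infty}\frac{\ln\av{e^{\delta\LL_T/2}}}{\lambda T}\le C_2\delta y
\end{equation}
whenever $C_1\Phi(a)\le y\le1/4$.

Jensen's inequality now gives $P\le2C_1C_2\Phi(a)$ if $C_1\Phi(a)\le1/4$. Otherwise $P\le1\le4C_1\Phi(a)$. For $4C_1C_2\Phi(a)\le p\le1$, take $y=p/(4C_2)$. Markov's inequality gives
\[
 \Pr(\LL_T\ge p\lambda T)\le e^{-\lambda T\delta p/4+o(T)},
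\]
and $\delta\ge c(p+\epsilon)$.
\end{proof}

\begin{proof}[Lower bound on $P$]
We work in the stationary regime. Let $\alpha_j$ be the arrival rate at node $j$, and suppose that
\[
 \alpha_j\ge(1-\delta)\mu_j,\qquad\epsilon+1/L\le\delta\le1/3 .
\]
Put $t=L/\delta$, and observe the node for a time $t/\mu_j\le\Delta$. No influence can travel around a cycle in this time. So the number $N_{\rm in}$ of arrivals is independent of the number $N_t$ of rings of the node's clock.

At least $N_{\rm in}-N_t-L$ packets are lost. By Jensen's inequality and (\ref{tail}), the mean loss is at least
\[
 \av{(t-2L-N_t)_+}\ge L\Pr(N_t\le t-3L)\ge cLe^{-C\delta L}.
\]
The node thus discards packets at a rate of at least $c\mu_jL^{-1}e^{-C\delta L}$.

A lost packet misses at most $Kh$ visits, so
\[
 \sum_j(\rho\mu_j-\alpha_j)\le Kh\lambda P=KP\sum_j\rho\mu_j .
\]
Hence the nodes with $\alpha_j\ge(1-2KP)\rho\mu_j$ carry at least half of the total capacity. If $2KP>1/12$ we are done, since $\Phi\le6/5$. Otherwise apply the preceding estimate to these nodes, with $\delta=\epsilon+1/L+2KP\le1/3$. Summing their loss rates gives
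\[
 PL\,e^{CKPL}\ge c\,he^{-C\epsilon L}.
\]
It follows that $PL\ge c_K\ln(1+he^{-C\epsilon L})$.

Finally, the delivered packets use service at a rate of at least $h\lambda-Kh\lambda P$, and this cannot exceed $\sum_j\mu_j=h\lambda/\rho$. So $P\ge(1-1/\rho)/K$, which completes Theorem~\ref{th:mean}.
\end{proof}

\begin{proof}[Lower bound on the probability in Theorem~\ref{th:ld}]
Multiply all source rates by $1+s$ during $[0,T_0]$, where $s=4K(p+\epsilon)$ and $T_0=Tp/(p+\epsilon)$. By the same count of services, with probability tending to one under the new law,
\[
 \LL_T\ge\frac{\lambda T_0}K\Bigl(1+s-\frac1\rho\Bigr)-o(T)\ge2p\lambda T-o(T).
\]
Under this law the logarithm of the likelihood ratio is, in probability,
\[
 \lambda T_0[(1+s)\ln(1+s)-s]+o(T).
\]
The main term is at most $\lambda T_0s^2/2=8K^2\lambda Tp(p+\epsilon)$. Changing the measure back completes Theorem~\ref{th:ld}.
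\end{proof}

\section{Temporal clustering}

Here we prove Theorem~\ref{th:burst}. Large bursts need irregular arrivals or irregular service, and the transfer operator shows that the former are rare. Small bursts carry few of the losses because of the node's own service noise.

Let $B$ be a large absolute constant, and put
\[
 \delta=B\Lambda/L,\qquad \nu_r=(1-2\delta)\lambda_r,\qquad w=B\sqrt{t\Lambda}.
\]
Then $\kappa=B\Lambda$. We may assume that $\Lambda^{5/2}\sqrt t/L$ is smaller than a suitable constant, since otherwise the theorem is trivial. Then $\delta\le1/4$ and $32w\le L$, and we can choose $\tau$ in (\ref{tau}) so that windows are unions of slots. At each node we use the mean service time as the unit.

For a point set $Q$, let $\zeta(Q)$ be the supremum of
\[
 \frac1w\sum_I\bigl|Q(I)-|I|\bigr|
\]
over families of disjoint intervals, each lying within one slot and satisfying $|Q(I)-|I||\ge8w$. This quantity is additive over slots. Let $\zeta^S$ be its value for the service clock. Let $\zeta^A$ be its value for the arrivals, allowing only intervals throughout which the node is busy.

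On one window, (\ref{incr}) shows that $\zeta(R)\le8N^*$, where $N^*$ counts the completed $w$-steps of duration at most $t$. Fewer than $L^2$ completed steps are longer than $t$. A union bound and (\ref{step}) therefore give
\[
 \Pr(N^*\ge m)\le\bigl[4(L^2+1)e^{-B\Lambda/2}\bigr]^m .
\]
For large $B$ it follows that
\begin{equation}\label{zeta}
 \av{\zeta(R)}+\av{(e^{\zeta(R)}-1)^4}\le e^{-B\Lambda/4}.
\end{equation}

\begin{lemma}\label{lem:rough}
The sum of $\zeta^A+\zeta^S$ over all nodes and slots has mean at most $C\delta^2\lambda$ per unit time.
\end{lemma}

\begin{proof}
There are at most $C\delta^2h\lambda$ windows per unit time in the network, so (\ref{zeta}) settles the claim for $\zeta^S$.

For $\zeta^A$ we modify Lemma~\ref{lem:hist}. Fill the idle stretches of each history with independent Poisson points. The integral of $e^{-b}$ over histories then becomes an average over $R$ of a sum over the histories that agree with $R$ while busy. For these, $\zeta^A\le\zeta(R)$.

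As in part (i) of that proof, such a history is determined by the numbers of losses in its successive busy stretches. A nonzero number is possible only if the walk reaches $L$. Except in the first stretch, this requires an ascent. Each such choice contributes at most $\sum_k\beta^k=1/\delta$. Let $k^*$ be the largest number of disjoint ascents in $(0,\tau]$, and put $\tilde\varphi=\varphi+e^{-\Lambda}\le2/\delta$. We obtain
\begin{multline*}
 \int_{\rm hist}\beta^\ell e^{-b}(e^{\zeta^A}-1)\,\tilde\varphi(n,E)\\
 \le J(D)\equiv2\delta^{-2}\av{\delta^{-k^*}(e^{\zeta(R)}-1)}_R .
\end{multline*}

The function $J$ is monotone in $D$. When $D=S$, each ascent contains an $(L/20)$-step, so $\Pr(k^*\ge m)\le(4e^{-cB\Lambda})^m$. Since $1/\delta\le e^\Lambda$, we have $\av{\delta^{-4k^*}}\le2$ for large $B$. With (\ref{zeta}) and the Cauchy--Schwarz inequality, this gives $\av{J(S)^2}\le e^{-4\Lambda}$.

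Apply (\ref{hist}) both to $E$ and to the empty set, recalling that $\varphi(n,\emptyset)\ge1$. Adding the three bounds yields
\[
 \int_{\rm hist}\beta^\ell e^{-b}e^{\zeta^A}\tilde\varphi(n,E)\le\tilde W(E,D)\,\tilde\varphi(n',D),
\]
where $\tilde W=(1+e^{-\Lambda})W+e^\Lambda J$. This function is monotone, and $\av{\tilde W(S',S)^2}\le1+Ce^{-\Lambda}$.

The proofs of Lemma~\ref{lem:norm} and Theorem~\ref{th:main} now apply to $\tilde\varphi$ and $\tilde W$, with the extra factor $e^{\zeta^A/2}$ in $\TT$. By Jensen's inequality, the mean of $\sum\zeta^A$ per unit time is at most $C\delta^2\lambda(1+he^{-\Lambda})\le C\delta^2\lambda$.
\end{proof}

Call a slot \emph{rough} if $\zeta\equiv\zeta^A+\zeta^S>0$ on it, in which case $\zeta\ge8$. Otherwise call it \emph{smooth}. In a smooth slot every busy interval has $A(I)-S(I)<16w$.

Suppose that a busy period has $k\ge1$ losses in a given slot. Then $A(I)-S(I)=k$ on the closed interval $I$ from the first to the last of them. If the busy period begins inside the slot, extending $I$ back to its beginning gives $A(I)-S(I)=k+L$. Hence a smooth slot has fewer than $16w$ losses, and a rough slot has at most $16w+2w\zeta\le4w\zeta$.

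By Lemma~\ref{lem:rough}, rough slots and the slots immediately after them contain at most $Cw\delta^2\lambda$ losses per unit time. Since $P\ge c_K/L$ by Theorem~\ref{th:mean}, this is a fraction at most
\begin{equation}\label{roughfrac}
 C_K\Lambda^{5/2}\sqrt t/L
\end{equation}
of all losses. It includes all bursts of size $16B\sqrt{t\Lambda}$ or more.

It remains to treat small bursts. For two consecutive slots of a node, let $\mathcal E$ be the event that both are smooth and that the second contains a loss. On $\mathcal E$ the node is busy from the start of the first slot until this loss. Otherwise the queue would rise by at least $L/2\ge16w$ within one of the slots.

Since $2t\le\mu_j\Delta$, the arrivals in the two slots do not depend on the node's clock during them. On $\mathcal E$, deleting $m$ rings from the first slot therefore makes the total loss $\ell$ in the two slots exceed $m$. Let $N$ be the number of rings in the first slot. Applying (\ref{mecke}) $m$ times gives
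\[
 \Pr(\ell>m)\ge t^{-m}\av{N(N-1)\cdots(N-m+1);\mathcal E}.
\]
Take $m=\lfloor t/(20w)\rfloor\le w$. On $\mathcal E$ we have $N>t-8w$, so the right side is at least $(1-9wm/t)\Pr(\mathcal E)\ge\Pr(\mathcal E)/2$. Hence $\Pr(\mathcal E)\le40w\av\ell/t$.

Summing over nodes and slots, the events $\mathcal E$ occur at a rate of at most $80w\lambda P/t$. The corresponding bursts of size below $\eta\sqrt{t/\Lambda}$ thus contain a fraction at most $80B\eta$ of all losses. Together with (\ref{roughfrac}), this proves Theorem~\ref{th:burst}.\hfill$\square$

\section{Discussion and Conclusion}

Under (\ref{ass}), three features of the single buffer of \cite{Lerner} carry over to networks of any size. There is a transition from exponentially small to finite losses. Long episodes of excess loss are about as costly as an actual overload of the sources. At the critical point losses are strongly clustered. For instance, let $K$ be fixed, $h$ be at most a power of $L$, and $t=L^a$ with $0<a<2$. Then as $L\to\infty$ almost all losses occur in bursts of size $t^{1/2+o(1)}$, which is far above the average loss per slot.

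Theorem~\ref{th:main} also limits cascades. Suppose that $\kappa\ge C$, that the nodes of a set $O$ have loads at most $2$, and that all others have loads at most $1-2\delta$. Take $\nu_r=\lambda_r/4$ on routes that meet $O$, and $\nu_r=\lambda_r$ on the rest. Then (\ref{main}) and Jensen's inequality give
\[
 \lambda P\le\frac5\delta\sum_{j\in O}\mu_j+C\delta e^{-c\kappa}\sum_j\mu_j .
\]
The first term involves only the overloaded nodes, however large the rest of the network is.

The results have definite limits. They concern totals over the network and do not bound the loss at each individual node. The constants in the exponents are not sharp, and we have not determined the long-time variance. The proofs use exponential service and Poisson sources that do not react to losses. Finally, we make no claim about networks with short cycles. There a node's departures can influence its arrivals while it still remembers its last overflow, and the factorization used in Section~IV is not available.

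\end{document}
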